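\documentclass[11pt]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\vspace{4mm}\noindent\textbf{#1}}
\newcommand{\done}{\hfill $\blacksquare$\vspace{4mm}}

\title{A Lower Bound for Combinations of Primal-Dual Algorithms for Discounted Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cogill showed that value iteration and its Gauss-Seidel variants are instances of the primal-dual method, and obtained a finite algorithm for discounted Markov decision processes by solving the dual of the restricted primal (DRP) exactly. His aim was a strongly polynomial algorithm. The framework leaves much room for pursuing this aim: one can change the objective or the normalization of the DRP, solve subproblems exactly, and switch between different updates from one iteration to the next.

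We show that these freedoms are not enough, even when the discount factor is fixed and the updates are selected with knowledge of the solution. Fix $n\ge4$, $m\ge2$ and a discount factor in $(0,1)$. Fix also any finite library of DRP objectives, polyhedral normalizations and proper subspaces. Allow maximal steps along unique optimal solutions of these DRPs, exact solves over these subspaces, and value iteration and Gauss-Seidel updates. We prove that there is a process with $n$ states and $m$ actions on which \emph{every} sequence of such updates from zero to the exact optimal value function has length at least $\max\{2^{\lfloor n/2\rfloor-1},(2m-1)^{\lfloor (n-2)/4\rfloor}\}$. For libraries containing Cogill's DRP, this is tight up to a constant factor in the exponent. The bound is in terms of $n$ and $m$, and not the encoding length.
\end{abstract}

\section{Introduction}
\label{sec:intro}

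A discounted Markov decision process (MDP) asks for a rule that selects an action in each state of a controlled Markov chain so as to minimize the expected discounted cost. The classical solution methods are value iteration, policy iteration and linear programming \cite{puterman}. When the discount factor is fixed, the number of iterations of Howard's policy iteration is polynomial in the number of states $n$ and the number of actions $m$ \cite{ye2011,scherrer}. Value iteration admits no such bound \cite{feinberg}.

Cogill \cite{cogill} proposed approaching MDPs through the primal-dual method, which underlies Dijkstra's algorithm and the Hungarian algorithm \cite{papadimitriou}. The method maintains a feasible value function and finds a direction of improvement from an auxiliary linear program, the dual of the restricted primal (DRP). Cogill observed that several forms of value iteration use suboptimal solutions of the DRP, and he derived a finite algorithm from its optimal solution. He closed with two questions about the policy iteration steps that this algorithm performs implicitly. For a fixed discount factor, a positive answer to either would bound its number of iterations by a polynomial in $n$ and $m$.

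A bad example for this one algorithm would say little about the framework, because the different updates compensate for each other's weaknesses. Value iteration converges geometrically but need not terminate. Cogill's algorithm terminates, and if the optimal policy is unique it needs only $n$ iterations once it is close to the solution. One can also alter the DRP, for instance by weighting the states or freezing some of them, and make a different choice in every iteration. We therefore ask how short the \emph{best} sequence of such updates can be.

Our answer is that it can be exponentially long. We allow any finite library of DRPs with polyhedral normalizations, and any finite library of proper subspaces over which the problem may be solved exactly in one iteration. These may depend on $n$, $m$ and the discount factor, but are fixed before the MDP. A DRP update takes the maximal feasible step along a unique optimal solution. Value iteration and Gauss-Seidel updates may be interleaved freely. For every discount factor in $(0,1)$, we show that some MDP requires $m^{\Omega(n)}$ updates to pass from zero to the exact optimal value function, however the updates are selected. In particular, both of Cogill's questions have negative answers for the selection rule that his algorithm uses. The proof is an existence argument, and the instances have very long encodings. Section~\ref{sec:tight} explains why long encodings are to be expected.

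Most earlier lower bounds follow the trajectory of a specified rule, as does Zadeh's example for the primal-dual method on minimum cost flows \cite{zadeh}. Several recent ones treat families of rules. Disser and Mosis \cite{disser} handle all combinations of three classical simplex rules. Black \cite{black} handles the steepest edge rule for any norm on general linear programs, by making the edges of a polytope nearly parallel; we will make constraints nearly parallel for a related purpose. These two results concern walks along edges, whereas our updates may cross faces of any dimension. Bach, Disser, Huiberts and Mosis \cite{bach} bound the active-set method for all pivot rules, but need a nonlinear objective.

Closest in spirit are the lower bound of Allamigeon, Benchimol, Gaubert and Joswig \cite{abgj} for interior point methods and its extension to MDPs by Kaul and V\'egh \cite{kaul}. We borrow from them the idea of placing breakpoints at exponentially many widely separated scales. Their bounds apply to trajectories that stay near the central path, and the MDP in \cite{kaul} needs a discount factor extremely close to one. In our setting the discount factor is fixed and the iterates are not confined to a neighborhood of any path. The main new step is to show that leaving the path of breakpoints never provides a shortcut.

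\section{Overview of primal-dual updates}
\label{sec:overview}

Consider an MDP with states $1,\ldots,n$, actions $1,\ldots,m$, transition matrices $P(u)$, cost vectors $c(u)\ge0$ and discount factor $\gamma\in(0,1)$. We write $e_i$ for the $i$-th unit vector and $\|\cdot\|$ for the maximum norm. Let
\[
a_{iu}^T=e_i^T\bigl(I-\gamma P(u)\bigr),\qquad
V=\{v\in\R^n \mid a_{iu}^Tv\le c_i(u)\text{ for all }i,u\}.
\]
The optimal value function $v^*$ is the componentwise greatest element of $V$, so it maximizes $\one^Tv$ over $V$.

The \emph{slack} of the pair $(i,u)$ at $v\in V$ is $c_i(u)-a_{iu}^Tv$. The pair is \emph{tight} if its slack is zero, and $J(v)$ denotes the set of tight pairs. The \emph{residual} $r(v)$ is the vector whose $i$-th entry is the least slack at state $i$. Suppose that $\one^T\hat v>0$ and that $a_{iu}^T\hat v\le0$ on $J(v)$. The \emph{maximal step} along $\hat v$ leads to $v^+=v+\theta\hat v$, where $\theta$ is the largest number with $v^+\in V$. Such a step always has a \emph{blocking pair}, which is tight at $v^+$ and satisfies $a_{iu}^T\hat v>0$.

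For a vector $b\in\R^n$ and a polyhedron $Q\subseteq\R^n$, let $\mathbf{DRP}(b,Q)$ be the linear program
\[
\begin{array}{rll}
\text{maximize:} & b^T\hat v & \\[1mm]
\text{subject to:} & a_{iu}^T\hat v\le0 & \text{for all }(i,u)\in J(v)\\[1mm]
& \hat v\in Q. &
\end{array}
\]
The \emph{standard} DRP, used in \cite{cogill}, has $b=\one$ and $Q=\{\hat v\mid\hat v\le\one\}$.

A \emph{library} consists of finitely many pairs $(b,Q)$ and finitely many linear subspaces $L\subset\R^n$ with $1\le\dim L\le n-1$. It permits the following updates from $v$ to $v^+$:
\begin{enumerate}
\item \textbf{DRP update.} Choose $(b,Q)$ in the library such that $\mathbf{DRP}(b,Q)$ has a unique optimal solution $\hat v$, with $\one^T\hat v>0$. Take the maximal step along $\hat v$.
\item \textbf{Subspace update.} Choose $L$ in the library. Move to any vertex $v^+$ of the polyhedron $V\cap(v+L)$ with $\one^Tv^+\ge\one^Tv$.
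\item \textbf{Residual update.} Move to $v+Dr(v)$, where $D$ is any diagonal $0$--$1$ matrix. Alternatively, if $r(v)\ne0$, take the maximal step along $r(v)$.
\end{enumerate}
Residual updates stay in $V$ because $a_{iu}^TDr(v)\le r_i(v)$. A \emph{run} is any sequence of updates starting from $v=0$. Nothing is assumed about how the updates in a run are chosen. The next three observations describe what this definition includes.

\head{Observation 1:} For any weights $\omega\ge0$, the program $\mathbf{DRP}(\one,\{\hat v\mid\hat v\le\omega\})$ has a unique optimal solution, and this solution is nonnegative. The reason is that its feasible set is bounded above, contains zero and is closed under componentwise maxima. Thus every iteration of Cogill's algorithm that changes $v$ is a DRP update, and weighted versions are covered as well. For general $(b,Q)$, uniqueness is the hypothesis of the finite convergence result \cite[Lemma 1]{cogill}.

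\head{Observation 2:} Solving Bellman's equations exactly on a nonempty proper subset of the states, with the other values held fixed, is a subspace update for a coordinate subspace. For a single state this is the Gauss-Seidel-Jacobi update. At the other extreme, a run may solve an entire MDP on $n-1$ of the states at the price of one iteration.

\head{Observation 3:} The residual updates with $D=I$ and $D=e_ie_i^T$ are those of ordinary and Gauss-Seidel value iteration. The maximal step along $r(v)$ is the acceleration of value iteration suggested in \cite[Section 3.1]{cogill}; see also \cite{shlakhter}. Hence a single library accommodates all of the primal-dual algorithms for MDPs described in \cite{cogill}.

\vspace{4mm}

Throughout the paper, let
\[
N=\max\left\{2^{\lfloor n/2\rfloor-1},\ (2m-1)^{\lfloor (n-2)/4\rfloor}\right\}.
\]

\head{Theorem 1:} Let $n\ge4$, $m\ge2$ and $\gamma\in(0,1)$, and fix any library. There is an MDP with $n$ states, $m$ actions and discount factor $\gamma$ on which every run that reaches $v^*$ contains at least $N$ updates. This MDP has positive costs, positive transition probabilities and a unique optimal policy. Its data can be taken rational if $\gamma$ is rational.

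\section{A hard MDP for every library}
\label{sec:construction}

We first build a polyhedron $X$, and then obtain $V$ from it through a change of variables $x=x^0-Av$. The matrix $A$ is chosen last. The updates will fall into two classes. Those in the first class follow certain edges of $X$, and are slow because these edges are short. Those in the second class are slow for most choices of $A$.

\subsection{Breakpoints at exponentially many scales}
\label{subsec:scales}

The following example shows the behavior that we want to produce.

\head{Example 1: Three breakpoints from two maxima}

\vspace{2mm}

For $R>1$, consider the functions of $s$ given by
\[
y_1=\max\{0,\ s/R^2-1\},\qquad y_2=\max\{0,\ s/R-1-(R+1)y_1\}.
\]
As $s$ increases, $y_2$ becomes positive at $s=R$, then $y_1$ becomes positive at $s=R^2$, and finally $y_2$ returns to zero at $s=R^3$. Between $s=1$ and $s=R^4$, a line segment contained in this curve can change $s$ by a factor of at most $R$.

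\vspace{4mm}

Lemma 1 extends the example by repeatedly folding a ratio on a logarithmic scale. For $d=2$, the fold in its proof is, up to scaling, the min--max recursion that Kaul and V\'egh \cite{kaul} use to analyze the construction of \cite{abgj}. Lemma 2 then assembles two copies of the resulting system into the polyhedron $X$.

\head{Lemma 1:} Let $K=\lfloor n/2\rfloor-1$ and let $R\ge2$ be an integer. There are affine functions $\phi_{iu}(s,y_1,\ldots,y_{i-1})$, for $1\le i\le K$ and $1\le u\le m$, with the following properties. We have $\phi_{i1}=0$, and $\phi_{iu}$ has a negative constant term for $u\ge2$. The function $y(s)\in\R^K$ defined by
\[
y_i=\max_u\phi_{iu}(s,y_1,\ldots,y_{i-1})
\]
is not affine on any neighborhood of any of the points $R,R^2,\ldots,R^{N-1}$. All coefficients, including constant terms, can be taken rational and arbitrarily small.

\head{Proof:} Fix an integer $d\ge2$ and a number $\sigma>1$. For $q>0$ and $\sigma^j\le p/q\le\sigma^{j+1}$, where $0\le j\le d-1$, define
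\[
\Phi_\sigma(p,q)=
\begin{cases}
(\sigma^{-j/2}p,\ \sigma^{j/2}q) & \text{if $j$ is even},\\
(\sigma^{(j+1)/2}q,\ \sigma^{-(j+1)/2}p) & \text{if $j$ is odd}.
\end{cases}
\]
For $1\le j\le d-1$, put $t_j=\sigma^{-\lceil j/2\rceil}(p-\sigma^jq)$. The formula for $j$ minus the formula for $j-1$ equals $t_j\cdot(-\sigma,1)$ when $j$ is odd, and $t_j\cdot(1,-1)$ when $j$ is even. So the formulas agree where they overlap, and
\begin{equation}
\label{eqn:fold}
\Phi_\sigma(p,q)=(p-\sigma y+y',\ q+y-y'),
\end{equation}
where
\[
y=\sum_{j\text{ odd}}\max\{0,t_j\},\qquad y'=\sum_{j\text{ even}}\max\{0,t_j\}.
\]
Since $q>0$, the indices with $t_j>0$ form an initial segment. Therefore
\begin{equation}
\label{eqn:partial}
y=\max\{0,\ t_1,\ t_1+t_3,\ldots\},\qquad y'=\max\{0,\ t_2,\ t_2+t_4,\ldots\}.
\end{equation}
For $d=2$ we have $y'=0$, and one maximum of two terms suffices. For $d=2m-1$ we need two maxima of $m$ terms each. By the definition of $N$, we can choose one of these two values of $d$, and an integer $k$ with $d^k=N$, so that $k$ folds need at most $K$ maxima.

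Let $\sigma_l=R^{d^{k-l}}$. Starting from $(p_0,q_0)=(s,1)$, obtain $(p_l,q_l)$ from $(p_{l-1},q_{l-1})$ by (\ref{eqn:fold}) and (\ref{eqn:partial}) with $\sigma=\sigma_l$, for $l=1,\ldots,k$. Name the successive maxima $y_1,y_2,\ldots$. Then $p_l-s$ and $q_l-1$ are linear functions of the maxima introduced so far. Every nonempty sum in (\ref{eqn:partial}) is thus an affine function of $s$ and earlier maxima, with a negative constant term. These sums, preceded by the zero function, are our $\phi_{iu}$. If necessary, we add a variable equal to zero to reach $K$ variables, and pad each maximum to $m$ terms with the constant $-1$.

Suppose that $1\le s\le R^N$. By induction, $q_l>0$ and $1\le p_l/q_l\le\sigma_l$. Also, each fold changes $\log_R(p/q)$ only by a sign and the addition of an even integer. Since $\sigma_k=R$, it follows that
\[
\log_R(p_k/q_k)=\operatorname{dist}(\log_Rs,\ 2\mathbb{Z}).
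\]
Hence $p_k/q_k$ has a strict local extremum at each of $R,\ldots,R^{N-1}$. If $y(s)$ were affine near such a point, then $p_k/q_k$ would be a ratio of affine functions there, and so monotone. This is a contradiction.

Finally, replace each $\phi_{iu}$ by $\lambda^i\phi_{iu}(s,\lambda^{-1}y_1,\ldots,\lambda^{-(i-1)}y_{i-1})$ for a rational $\lambda>0$. This multiplies $y_i(s)$ by $\lambda^i$, and all coefficients tend to zero with $\lambda$. \done

\head{Lemma 2:} Let $R\ge2$ be an integer and let $0<\eta<1/2$. There are rational affine functions
\[
\ell_{iu}(x)=x_i-w_{iu}^Tx+g_{iu}\qquad(1\le i\le n,\ 1\le u\le m)
\]
on $\R^n$ that satisfy
\begin{equation}
\label{eqn:small}
w_{iu}^T\one=0,\qquad \|w_{iu}\|_1+g_{iu}\le\eta,\qquad \ell_{i1}(x)=x_i,\qquad g_{iu}>0\text{ for }u\ge2,
\end{equation}
and for which $X=\{x\mid\ell_{iu}(x)\ge0\text{ for all }i,u\}$ has the following property. Let $x,x^+\in X$, and suppose that each of $n-1$ states $i$ has an action $u$ with $\ell_{iu}(x)=\ell_{iu}(x^+)=0$. Then
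\begin{enumerate}
\item[(a)] $\min_ix_i^+\le\|x^+\|/2$;
\item[(b)] if $\|x\|>R^k$ for an integer $1\le k\le N-1$, then $\|x^+\|\ge R^k/n$.
\end{enumerate}

\head{Proof:} Split the states into two groups of at least $K+1$ states each. In each group $S$, select a reference state $o$ and $K$ further states $i_1,\ldots,i_K$. Define
\[
s_S(x)=\sum_{i\notin S}(x_i-x_o),\qquad
\ell_{i_lu}(x)=x_{i_l}-\phi_{lu}\bigl(s_S(x),\ x_{i_1}-x_o,\ldots,x_{i_{l-1}}-x_o\bigr).
\]
For every other state $i$ of $S$, including $o$, let $\ell_{i1}(x)=x_i$, and for $u\ge2$ let $\ell_{iu}(x)$ be $x_i$ plus a small positive rational constant. If the coefficients in Lemma 1 are small enough, then (\ref{eqn:small}) holds. In particular, all points of $X$ are nonnegative.

Let $z$ be any point of the segment from $x$ to $x^+$. For each of the $n-1$ given states we have $z_i=w_{iu}^Tz-g_{iu}\le\eta\|z\|$. This proves (a), and shows that the remaining state $j$ has $z_j=\|z\|$.

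Let $S$ be the group that does not contain $j$. Every $i\in S$ satisfies $\min_u\ell_{iu}(z)=0$. Hence $z_o=0$, and
\[
\|z\|\le s_S(z)\le n\|z\|,\qquad (z_{i_1},\ldots,z_{i_K})=y\bigl(s_S(z)\bigr).
\]
As this holds along the whole segment, $y$ is affine on the interval between $s_S(x)$ and $s_S(x^+)$. By Lemma 1, $R^k$ is not in the interior of this interval. If $\|x\|>R^k$, then $s_S(x)>R^k$, and so $n\|x^+\|\ge s_S(x^+)\ge R^k$. \done

\subsection{The MDP and its optimal DRP solutions}
\label{subsec:mdp}

Consider the affine space of matrices
\[
\mathcal A=\{A\in\R^{n\times n}\mid A\one=(1-\gamma)\one\}.
\]
Given the functions of Lemma 2, and $A\in\mathcal A$ such that $I-A$ has positive entries, define
\begin{equation}
\label{eqn:mdp}
x^0=R^N(\one+e_1),\qquad c_i(u)=\ell_{iu}(x^0),\qquad \gamma\,e_i^TP(u)=e_i^T(I-A)+w_{iu}^TA.
\end{equation}
The costs are at least $(1-2\eta)R^N>0$. The rows of $P(u)$ sum to one because $w_{iu}^T\one=0$. The entries of $A$ lie in $[-1,1]$, so $P(u)$ is positive if $\eta$ is smaller than every entry of $I-A$. In that case (\ref{eqn:mdp}) defines an MDP, with
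\[
a_{iu}^T=(e_i-w_{iu})^TA,\qquad c_i(u)-a_{iu}^Tv=\ell_{iu}(x^0-Av).
\]
Since $A=I-\gamma P(1)$ is invertible, the substitution $x=x^0-Av$ identifies $V$ with $X$. At $x=0$, action $1$ is the only tight action in every state. So this point corresponds to $v^*$, and the optimal policy is unique. A run has to travel from $x^0$ to $0$.

Call an update from $v$ to $v^+$ an \emph{edge update} if $v^+$ is a vertex of $V$ and each of $n-1$ states has an action that is tight at both $v$ and $v^+$. Lemma 2 applies to these updates. The polyhedron $V$ may also have edges on which two states lack a tight action, and Lemma 2 says nothing about those. The next lemma shows that they give the DRPs in the library no additional power when $\eta$ is small.

\head{Lemma 3:} There are a closed ball $\mathcal B$ of positive radius in $\mathcal A$, a number $\eta_1\in(0,1/2)$ and a finite set $\mathcal L$ of nonzero proper subspaces, depending only on $n$, $\gamma$ and the library, with the following property. For all $A\in\mathcal B$, all $\eta\le\eta_1$ and all $R$, equation (\ref{eqn:mdp}) defines an MDP with positive transition probabilities. Moreover, every DRP update or subspace update on this MDP is an edge update or a subspace update for some $L\in\mathcal L$.

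\head{Proof:} Let $\mathcal L$ contain the subspaces of the library, together with every nonzero proper subspace that is the linear span of a face of one of its polyhedra $Q$. Here $Q$ counts as a face of itself. Let $\mathcal N$ be the finite set of linearly independent pairs $(b,\nu)$ such that $(b,Q)$ is in the library for some $Q$ that has a face with affine hull $\{z\mid\nu^Tz=1\}$.

We first choose $\mathcal B$. The matrices $A\in\mathcal A$ with $I-A$ positive form a nonempty open subset of $\mathcal A$. Their inverses form an open subset of the affine space $\{B\mid B\one=\one/(1-\gamma)\}$, in which any two columns can be prescribed freely. So for $(b,\nu)\in\mathcal N$, each $2\times2$ minor of the $n\times2$ matrix $B^T[\,b\ \ \nu\,]$ is a nonzero polynomial on this space. We can therefore choose $\mathcal B$ so that, for all $A\in\mathcal B$, the matrix $I-A$ is positive and none of these minors vanishes at $B=A^{-1}$. By compactness, there is $\kappa>0$ such that
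\begin{equation}
\label{eqn:kappa}
\max\{|z_j|,|z_k|\}\ge\kappa\|z\|_1
\end{equation}
whenever $j\ne k$, $A\in\mathcal B$, $(b,\nu)\in\mathcal N$ and $A^Tz\in\operatorname{span}\{b,\nu\}$. Take $\eta_1>0$ smaller than $1/2$, smaller than $\kappa$, and smaller than every entry of $I-A$ for $A\in\mathcal B$.

Now consider a DRP update with direction $\hat v$. Let $H$ be the set of pairs in $J(v)$ with $a_{iu}^T\hat v=0$. These pairs are tight at both $v$ and $v^+$. Let $F$ be the face of $Q$ that contains $\hat v$ in its relative interior, and let $F_0$ be the linear space parallel to $F$. No nonzero $z\in F_0$ satisfies $a_{iu}^Tz=0$ for all $(i,u)\in H$. Otherwise $\hat v\pm\epsilon z$ would both be feasible for small $\epsilon$, and $\hat v$ would not be the unique optimum.

It follows that $\hat v\notin F_0$, that the span of $F$ is $L=F_0\oplus\R\hat v$, and that the only vectors of $L$ annihilated by the pairs in $H$ are the multiples of $\hat v$. A blocking pair does not annihilate $\hat v$. Hence $v^+$ is a vertex of $V\cap(v+L)$. If $L\ne\R^n$, then $L\in\mathcal L$ and we have a subspace update.

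Suppose that $L=\R^n$. Then $v^+$ is a vertex of $V$, and the affine hull of $F$ has the form $\{z\mid\nu^Tz=1\}$. This hyperplane coincides with $F$ near $\hat v$, so $\hat v$ is the unique maximizer of $b^Tz$ over
\[
\{z\mid\nu^Tz=1,\ a_{iu}^Tz\le0\text{ for all }(i,u)\in J(v)\}.
\]
The cone defined by the inequalities has $-\one$ in its interior. Being full-dimensional and containing $\hat v$, it meets the hyperplane in more than one point. Thus $b$ is not a multiple of $\nu$, and $(b,\nu)\in\mathcal N$. Linear programming duality gives a scalar $\lambda$ and multipliers $\pi_{iu}\ge0$ with $b-\lambda\nu=\sum_H\pi_{iu}a_{iu}$. Equivalently,
\[
z:=(A^T)^{-1}(b-\lambda\nu)=\sum_{(i,u)\in H}\pi_{iu}(e_i-w_{iu}).
\]
Here $z\ne0$ and $\sum_H\pi_{iu}=\one^Tz\le\|z\|_1$. If a state $j$ does not occur in $H$, then $|z_j|\le\eta\|z\|_1<\kappa\|z\|_1$. By (\ref{eqn:kappa}) there is at most one such state, so we have an edge update. \done

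\subsection{Progress between edge updates}
\label{subsec:between}

It remains to show that the updates between two edge updates shrink $\|x\|$ by at most a bounded factor. It is essential that this factor not depend on $R$. We will describe such a stretch of updates by formulas whose parameters range over a compact set.

Fix a basis matrix for each $L\in\mathcal L$, denoted by the same letter, and let $C=2n^2/(1-\gamma)$. A \emph{script} consists of a starting point $z^0\in[0,1]^n$ with $\max_iz_i^0=1$ and $\min_iz_i^0\le1/2$, followed by at most $N$ instructions of the following kinds:
\begin{enumerate}
\item[(I)] $z\mapsto z-AL(YAL)^{-1}(Yz-h)$, where $L\in\mathcal L$ has $k$ columns;
\item[(II)] the same map with $k=1$ and with the vector $\Lambda(z)$ in place of $L$;
\item[(III)] $z\mapsto z-AD\Lambda(z)$, where $D$ is a diagonal $0$--$1$ matrix.
\end{enumerate}
Each instruction has its own parameters. The matrix $Y$ is $k\times n$, has orthonormal rows, and satisfies $\|Y\one\|_2\ge1/2$. The vector $h\in\R^k$ satisfies $\|h\|_2\le C$. The map $\Lambda$ has the form $\Lambda(z)=z-Wz+g$. The \emph{deviation} of a script is the largest absolute value of an entry of any of its matrices $W$ or vectors $g$, or zero if it has none.

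The matrix $A$ is not part of the script, and is treated as a variable. A script is \emph{defined at} $A$ if all the inverses that it calls for exist. Its \emph{output} is then the last point computed. Scripts make no reference to feasibility, so they can be evaluated at matrices that do not come from any MDP. We measure subsets of $\mathcal B$ by volume in $\mathcal A$, normalized so that $\mathcal B$ has volume one.

\head{Lemma 4:} For every $\delta>0$ there are $\eta_2>0$ and $\beta\in(0,1]$ with the following property. For each script of deviation at most $\eta_2$, there is a closed set $Z\subseteq\mathcal B$ of volume at most $\delta$ such that the output has norm at least $\beta$ at every $A\in\mathcal B\setminus Z$ where the script is defined.

\head{Proof:} There are finitely many choices for the number and kinds of the instructions and for the matrices $L$ and $D$. It suffices to treat one such choice. Collect the remaining parameters $z^0,Y,h,W,g$ into a vector $\xi$. The vectors $\xi$ with deviation at most $\eta$ form a compact set $\Xi_\eta$, and these sets decrease to $\Xi_0$ as $\eta$ decreases to zero.

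We clear denominators by writing the current point as $f/\chi$, starting with $(f,\chi)=(z^0,1)$. Put $\tilde\Lambda=f-Wf+\chi g$. An instruction of kind (III) replaces $(f,\chi)$ by $(f-AD\tilde\Lambda,\chi)$. An instruction of kind (I) replaces it by
\[
\Bigl(\det(YAL)f-AL\operatorname{adj}(YAL)(Yf-\chi h),\ \ \det(YAL)\chi\Bigr).
\]
An instruction of kind (II) does the same with $\tilde\Lambda$ in place of $L$; note that multiplying $L$ by a nonzero scalar does not change the map in (I). We end with a polynomial vector $f(\xi,A)$ and a polynomial $\chi(\xi,A)$. Wherever the script is defined, $\chi\ne0$ and the output is $f/\chi$.

Let $\xi_0\in\Xi_0$. By Lemma 5 in the appendix, $f(\xi_0,\cdot)$ is not identically zero on $\mathcal A$, so its zero set has volume zero. Hence there is $\tau>0$ such that the closed set
\[
Z=\{A\in\mathcal B\mid\|f(\xi_0,A)\|\le2\tau\}
\]
has volume at most $\delta$. By uniform continuity, $\|f(\xi,A)\|\ge\tau$ for all $A\in\mathcal B\setminus Z$ and all $\xi$ in an open neighborhood of $\xi_0$. Finitely many of these neighborhoods cover $\Xi_0$, and by compactness they also cover $\Xi_{\eta_2}$ for some $\eta_2>0$. Since $|\chi|$ is bounded on $\Xi_{\eta_2}\times\mathcal B$, the least of the corresponding numbers $\tau$ yields the required $\beta$. \done

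We can now choose the parameters of the construction.

\head{Proof of Theorem 1:} Take $\mathcal B$, $\eta_1$ and $\mathcal L$ from Lemma 3. A \emph{record} is a combinatorial description of a stretch of updates. It begins with either the symbol ``start'' or a set of $n$ state-action pairs, and continues with at most $N$ entries of the following kinds:
\begin{enumerate}
\item[(I)] a subspace $L\in\mathcal L$ and a set of $\dim L$ pairs;
\item[(II)] a policy $\mu$ and a single pair;
\item[(III)] a policy $\mu$ and a diagonal $0$--$1$ matrix $D$.
\end{enumerate}
The number $M$ of records depends only on $n$, $m$ and $\mathcal L$. Apply Lemma 4 with $\delta=1/(2M)$ to obtain $\eta_2$ and $\beta$. Then apply Lemma 2 with $\eta=\min\{\eta_1,\eta_2\}$ and an integer $R>n/\beta$. This fixes $X$ and $x^0$.

Next we translate records into scripts. The \emph{anchor} $\bar x$ of a record is $x^0$ if the record begins with ``start'', and is otherwise the common zero of the $n$ listed functions $\ell_{iu}$. Put $\rho=\|\bar x\|$ and $z^0=\bar x/\rho$. The pairs in an entry give equations $\ell_{iu}(\rho z)=0$, which we bring to the form $Yz=h$ by orthonormalization in a fixed order. A policy gives the map
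\[
\Lambda_i(z)=\ell_{i\mu(i)}(\rho z)/\rho.
\]
Discard the record if one of its sets of pairs has linearly dependent gradients, if $\rho<1$, or if the result violates the definition of a script. By (\ref{eqn:small}), the remaining scripts have deviation at most $\eta$.

None of these scripts depends on $A$. The union of their sets $Z$ is closed and has volume at most $1/2$, so its complement in $\mathcal B$ has an interior point. Choose $A$ in this complement, with rational entries if $\gamma$ is rational, and define the MDP by (\ref{eqn:mdp}).

Consider any run with at most $N-1$ updates, written in the coordinates $x=A(v^*-v)$. The vector $v^*-v$ is nonnegative, and the sum of its entries never increases. Since $\|A\|\le2$ and $\|A^{-1}\|\le1/(1-\gamma)$, an iterate $x'$ that comes after an iterate $x$ satisfies
\begin{equation}
\label{eqn:bounded}
\|x'\|_2\le2n\,\one^T(v^*-v')\le2n\,\one^T(v^*-v)\le C\|x\|.
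\end{equation}

Let $\bar x$ be either $x^0$ or the result of an edge update, and suppose that $\rho=\|\bar x\|\ge1$. We claim that every iterate $x$ reached from $\bar x$ without a further edge update satisfies
\begin{equation}
\label{eqn:stretch}
\|x\|\ge\beta\|\bar x\|.
\end{equation}
To see this, we write down a record for these updates. The point $\bar x$ is $x^0$ or a vertex of $X$, so it can serve as the anchor. By Lemma 3, each of the updates is one of the following:
\begin{itemize}
\item A subspace update for some $L\in\mathcal L$. It changes $x$ by a vector in the range of $AL$. Since it ends at a vertex of $V\cap(v+L)$, there are $\dim L$ pairs, tight at its endpoint, for which $YAL$ is invertible. It therefore acts on $z=x/\rho$ as an instruction of kind (I).
\item A maximal step along $r(v)$. If $\mu$ selects an action of least slack in each state, then $r(v)=\rho\Lambda(z)$. A blocking pair gives $YA\Lambda(z)\ne0$, and the step acts as an instruction of kind (II).
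\item A move to $v+Dr(v)$. With the same choice of $\mu$, it acts as an instruction of kind (III).
\end{itemize}
This record was not discarded. Its starting point is admissible by the definition of $x^0$ or by Lemma 2(a). Each $h$ equals $Yx'/\rho$ for a later iterate $x'$, so $\|h\|_2\le C$ by (\ref{eqn:bounded}). The row space of each $Y$ contains a vector $e_i-w_{iu}$, which has Euclidean norm at most $2$ and inner product $1$ with $\one$, so $\|Y\one\|_2\ge1/2$. The script is thus defined at $A$ and has output $x/\rho$. Our choice of $A$ gives (\ref{eqn:stretch}).

Finally, we show by induction on $l$ that every iterate preceded by exactly $l$ edge updates has norm greater than $R^{N-l-1}$. Note that $l\le N-1$. Let $\bar x$ be the first such iterate. If $l=0$, then $\|\bar x\|=2R^N$. If $l\ge1$, then the $l$-th edge update starts at a point of norm greater than $R^{N-l}$, and Lemma 2(b) applies. In both cases $\|\bar x\|\ge R^{N-l}/n\ge1$. By (\ref{eqn:stretch}), all the iterates in question have norm at least
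\[
\beta R^{N-l}/n>R^{N-l-1}.
\]
This completes the induction. In particular, the run never reaches $x=0$. \done

\section{Tightness of the lower bound}
\label{sec:tight}

In this section we give three simple upper bounds that limit how far Theorem 1 can be strengthened. The first restates the finite convergence argument of \cite{cogill}. Together with Theorem 1, it shows that for $n\ge6$ and any library containing the standard DRP, the worst-case length of a shortest run to $v^*$ is $m^{\Theta(n)}$.

\head{Proposition 1:} On every MDP, standard DRP updates reach $v^*$ in at most $(m+1)^n$ iterations.

\head{Proof:} Raising $\hat v_i$ can only relax the DRP constraints of other states. So the optimal solution has $\hat v_i=1$ at each state without a tight pair. At every other state it has $\hat v_i\le\gamma<1$, and hence $a_{iu}^T\hat v=0$ for some tight pair $(i,u)$. These $n$ equations determine $\hat v$, and there are at most $(m+1)^n$ ways to choose them. The proof of \cite[Lemma 1]{cogill} shows that when the optimal solutions are unique, the optimal value of the DRP strictly decreases from each iteration to the next. Thus no direction is used twice. \done

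The second bound shows that some restriction on step lengths is needed.

\head{Proposition 2:} Suppose that a DRP update may use any feasible step length. Then on every MDP, the library of pairs $(\one,\{\hat v\mid\hat v\le\omega\})$ with $\omega\in\{0,1\}^n$ admits a run that reaches $v^*$ in at most $n$ updates.

\head{Proof:} The set $V$ is closed under componentwise maxima, and contains $0$ and $v^*-t\one$ for all $t\ge0$. As $t$ decreases from $\|v^*\|$ to zero, $\max\{0,v^*-t\one\}$ traces a path in $V$ from $0$ to $v^*$ with at most $n$ linear pieces. Each piece has a direction $\omega\in\{0,1\}^n$. Being a feasible direction, $\omega$ is the unique optimal solution of the DRP with weights $\omega$. \done

The third bound shows the strength of combining updates.

\head{Proposition 3:} Suppose that the optimal policy is unique, and let $\Delta>0$ be the least slack at $v^*$ of a pair outside this policy. If $\gamma^k\|v^*\|\le\Delta$, then $k$ value iteration updates followed by at most $n$ standard DRP updates reach $v^*$.

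\head{Proof:} After the value iteration updates we have $\|v^*-v\|\le\Delta$. This remains true afterwards, since the DRP directions are nonnegative. From then on, each pair outside the optimal policy has slack at least $\Delta-\gamma\Delta>0$. So each state has at most one tight pair. By the proof of Proposition 1, a DRP update keeps all tight pairs tight, and its blocking pair adds one more. \done

For rational data, $\log(\|v^*\|/\Delta)$ is bounded by a polynomial in the encoding length. So if $\gamma$ is fixed and the library contains the standard DRP, any MDP with the properties in Theorem 1 must have an encoding length exponential in $n$. For MDPs with a fixed discount factor and a unique optimal policy, combining updates therefore gives a weakly polynomial number of iterations, and no library gives a strongly polynomial number.

\section{Conclusions}
\label{sec:conclusions}

We have shown that no finite library of polyhedral DRPs and proper subspaces, chosen before the instance, yields a strongly polynomial number of iterations under the updates of Section~\ref{sec:overview}. This holds for every discount factor in $(0,1)$. It also holds for every deterministic or randomized way of selecting the updates, since on our instances there is no short run to select. By comparison, Howard's policy iteration solves the same instances in $O(nm)$ iterations when $\gamma$ is fixed \cite{scherrer}.

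The theorem concerns reaching $v^*$ exactly, and does not say when a greedy policy first becomes optimal. It does not cover arbitrary simplex pivots or nonpolyhedral normalizations. Nor does it cover libraries computed from the transition probabilities. Natura \cite{natura} has shown that maximal steps along the circuits of a constraint matrix can reach any vertex in a strongly polynomial number of iterations. This suggests that a faster primal-dual algorithm should adapt the normalization of its DRP to the instance.

\newpage

\section{Appendix}

Here we prove the nonvanishing statement used in Lemma 4. Every instruction changes $z$ by a vector in the range of $A$. So if $A$ is singular and its range misses $z^0$, the output cannot be zero. The work lies in finding such an $A$ at which the script is still defined. This is possible because no instruction inverts a matrix with more than $n-1$ rows.

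\head{Lemma 5:} For every script of deviation zero, there is a matrix $A\in\mathcal A$ at which the script is defined and has nonzero output.

\head{Proof:} Since the deviation is zero, $\Lambda(z)=z$ in every instruction. We will use
\[
A_\epsilon=(1-\gamma)\sum_{j=1}^{n-1}\epsilon^{j-1}p_jq_j^T
\]
for small $\epsilon>0$, where $p_1=\one$ and
\begin{equation}
\label{eqn:q}
q_1^T\one=1,\qquad q_j^T\one=0\quad\text{for }j\ge2.
\end{equation}
These conditions ensure that $A_\epsilon\in\mathcal A$. Write $U_k=[\,p_1\ \cdots\ p_k\,]$ and $T_k=[\,q_1\ \cdots\ q_k\,]$.

First choose $p_2,\ldots,p_{n-1}$ so that $[\,U_{n-1}\ \ z^0\,]$ is invertible, and so that $YU_k$ is invertible for each matrix $Y$ in the script, where $k$ is its number of rows. The first determinant is a nonzero polynomial in these vectors because $z^0$ is not a multiple of $\one$. The others are nonzero polynomials because $Y$ has rank $k$ and $Y\one\ne0$. Thus all the conditions can be met at once.

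Next define a sequence $\bar z^0=z^0,\bar z^1,\bar z^2,\ldots$, which will be the limit of the iterates as $\epsilon\to0$. To do so, replace each instruction of kind (I) or (II) by
\begin{equation}
\label{eqn:limit1}
z\mapsto z-U_k(YU_k)^{-1}(Yz-h),
\end{equation}
and each instruction of kind (III) by
\begin{equation}
\label{eqn:limit2}
z\mapsto z-(1-\gamma)(q_1^TDz)\one.
\end{equation}
Each $\bar z^t$ is a polynomial function of $q_1$. It differs from $z^0$ by a vector in the range of $U_{n-1}$, so it is never zero.

We claim that $q_1^T\bar z^t$ is a nonzero polynomial on the hyperplane $q_1^T\one=1$. The map (\ref{eqn:limit2}) only adds a multiple of $\one$ to its argument, and the value of (\ref{eqn:limit1}) is unaffected by such an addition. By induction, the result of each application of (\ref{eqn:limit1}) is independent of $q_1$. Therefore $\bar z^t$ arises from a nonzero vector $z'$, independent of $q_1$, by zero or more applications of (\ref{eqn:limit2}). Choose $j$ with $z'_j\ne0$ and set $q_1=e_j$. Each of these applications then multiplies the $j$-th coordinate by either $1$ or $\gamma$. So $q_1^T\bar z^t\ne0$ at this point, which proves the claim.

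For each $n\times k$ basis matrix $L$, the polynomial $\det(T_k^TL)$ is also nonzero on the affine space (\ref{eqn:q}). Indeed, take any $n\times k$ matrix $T$ with $\det(T^TL)\ne0$ and $T^T\one\ne0$, and multiply it on the right by an invertible matrix to make $T^T\one$ the first unit vector. We can therefore fix $q_1,\ldots,q_{n-1}$ satisfying (\ref{eqn:q}) such that all the numbers $q_1^T\bar z^t$ and $\det(T_k^TL)$ are nonzero.

We now show by induction on $t$ that the first $t$ instructions are defined at $A_\epsilon$ for all small $\epsilon>0$, and that their result $z_\epsilon^t$ tends to $\bar z^t$. Suppose that this holds for $t$, and consider the next instruction. Note that $A_\epsilon\to(1-\gamma)\one q_1^T$, which settles the case of kind (III).

For kind (I), the map $z\mapsto z-E(YE)^{-1}(Yz-h)$ is unchanged when $E$ is multiplied on the right by an invertible matrix. With $\Sigma=\operatorname{diag}(1,\epsilon,\ldots,\epsilon^{k-1})$ we have $A_\epsilon L=(1-\gamma)U_k\Sigma T_k^TL+O(\epsilon^k)$, and so
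\[
A_\epsilon L\,(T_k^TL)^{-1}\Sigma^{-1}=(1-\gamma)U_k+O(\epsilon).
\]
Since $YU_k$ is invertible, the instruction is defined for small $\epsilon$ and its result tends to $\bar z^{t+1}$.

For kind (II), the role of $E$ is played by the vector $A_\epsilon z_\epsilon^t$. It tends to $(1-\gamma)(q_1^T\bar z^t)\one$, which is a nonzero multiple of $U_1$, and the same conclusion follows.

Thus the whole script is defined at $A_\epsilon$ for small $\epsilon>0$, and its output tends to a nonzero vector. \done

\end{document}
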